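# Maximizing Expected Scalarized Return: A Short Proof of the Guarantee for Reward-Aware Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Tian, and Fain introduced Reward-Aware Value Iteration (RAVI), a pseudopolynomial approximation algorithm for maximizing the expected value of a uniformly continuous function of total reward in a multi-objective Markov Decision Process. We prove its guarantee from two observations: RAVI exactly optimizes the welfare of a rounded reward counter, and that counter ends close to the true reward on every trajectory. The proof needs no Bellman equation for the unrounded problem, no continuity of value functions, and no auxiliary decision process. We show that the published statement requires two qualifications, and prove the sharp error bound for general welfare functions. We also give a short proof of the guarantee for an unknown model.

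**Keywords:** Multi-objective Reinforcement Learning, Expected Scalarized Return, Approximation Algorithms

## 1 Introduction

An agent in a multi-objective Markov Decision Process (MOMDP) collects a vector of $d$ rewards at each of $T$ steps. A welfare function $W$ scores the total, and the agent seeks to maximize the expected score, called the *expected scalarized return*. A nonlinear $W$ can express fairness or aversion to risk, but it makes the best action depend on the past.

Peng, Tian, and Fain [13] address this with RAVI, a dynamic program that records accumulated reward on a lattice of spacing $\alpha$. Their main theorem says that a fine enough lattice gives a nearly optimal policy.

**Motivation.** Take one objective and $W(x)=\sqrt{x}$. One rounding can cost almost $\sqrt{\alpha}$ in welfare, so an analysis that charges for each rounding separately bounds the loss by $T\sqrt{\alpha}$. To make those charges, it must first show that the optimal value function obeys a recursion and inherits the continuity of $W$.

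Yet the $T$ roundings together discard less than $T\alpha$ in reward, which is worth at most $\sqrt{T\alpha}$ in welfare. Adding the errors before applying $W$ gives a better bound and requires no knowledge of the optimal value function.

**Contributions.** We (i) turn this remark into a complete proof of the RAVI guarantee [13, Theorem 1], (ii) show by example that our qualifications to its statement are necessary, and (iii) prove the learning guarantee [13, Theorem 2] with a single call to RAVI.

The two qualifications are as follows.

- The published error $\epsilon$ holds at the published lattice spacing when $W$ is nondecreasing, a property that [13] invokes in its appendix. For arbitrary $W$, the sharp error at that spacing is $2\epsilon$. One obtains $\epsilon$ by asking for accuracy $\epsilon/2$.
- The published running time holds for each fixed discount factor $\gamma<1$, the range specified in [13, Algorithm 1], once unreachable table entries are skipped. At $\gamma=1$, the table itself is larger than that bound by a factor of order $T$.

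## 2 Related Work

The analysis in [13] has three lemmas: an extended Bellman equation, uniform continuity of the optimal value function, and an induction that charges for rounding at each step. The last lemma bounds the entries of the computed table, leaving the welfare of the resulting policy still to be bounded. The passage to the stated spacing also takes the modulus of continuity to scale linearly, which fails for $\sqrt{x}$. Our proof uses none of the three lemmas, bounds the policy directly, and allows any modulus.

The underlying ideas are not new. Recording accumulated reward in the state is classical for expected utility; see Kreps [11] and Bäuerle and Rieder [2], and Kim et al. [10] for a recent multi-objective use. Solving a rounded problem exactly is the method of the knapsack approximation scheme [6].

The closest arguments are those of Mannor and Tsitsiklis [12, Section VI-B], Bastani et al. [1, Section 3], and Wang, Kallus, and Sun [15, Appendix H]. For risk-sensitive objectives with scalar rewards, they build an augmented process with rounded rewards and transfer policies between it and the original process. Wu and Xu [16] treat increasing Lipschitz utilities through regularity estimates on value functions. We use the rounding idea of these works, but regard the rounded total as a random variable in the original process. The standard martingale verification argument [4, 14] then compares RAVI with every policy directly, so no policies need to be transferred. This remains true for random rewards, which those works allow (Remark 2).

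Our learning algorithm is a version of E3, due to Kearns and Singh [9]. Known states, simulation bounds, and the idea of favoring exploration when the optimal value is not given all come from that work; see also [3, 8]. Exploring first and planning afterward is also the pattern of reward-free learning [7].

## 3 Preliminaries

An MOMDP $M$ has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $Pr(s'\mid s,a)$, and deterministic rewards $\mathbf R(s,a)\in[0,1]^d$. We fix a horizon $T\ge1$, a discount factor $\gamma\in[0,1]$, and a welfare function $W:\mathbb R_{\ge0}^d\to\mathbb R$. We call $W$ *nondecreasing* if it is nondecreasing in each coordinate.

**Assumptions.** As in [13], $W$ is uniformly continuous. For each $\epsilon>0$ we are given $\delta_\epsilon>0$ such that

$$
\|\mathbf x-\mathbf y\|_1<\delta_\epsilon\quad\Longrightarrow\quad |W(\mathbf x)-W(\mathbf y)|<\epsilon. \tag{1}
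$$

In running times, $d$ is constant and $\alpha\le1$. Arithmetic operations, roundings, and evaluations of $W$ have unit cost.

## 4 Modeling Optimality

**Definition 1.** A *policy* chooses each action, possibly at random, from the entire history so far. Started at $s_1=s$, it generates a *trajectory* $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ with total reward

$$
\mathbf R(\tau)=\sum_{k=1}^T\gamma^{k-1}\mathbf R(s_k,a_k).
$$

**Problem Formulation.** Write $\mathbb E^\pi$ for expectation under policy $\pi$ from $s$. In the notation of [13],

$$
V^\pi(s,\mathbf 0,T)=\mathbb E^\pi\,W(\mathbf R(\tau)),\qquad V^*(s,\mathbf 0,T)=\sup_\pi V^\pi(s,\mathbf 0,T).
$$

We seek a policy whose value is close to $V^*(s,\mathbf 0,T)$. This definition is the only fact about $V^*$ that we use.

**Definition 2.** Let $f_\alpha$ round each coordinate down to a multiple of $\alpha$. The *counter* along a trajectory is

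$$
\mathbf x_0=\mathbf 0,\qquad \mathbf x_k=f_\alpha\bigl(\mathbf x_{k-1}+\gamma^{k-1}\mathbf R(s_k,a_k)\bigr). \tag{2}
$$

The counter is defined under every policy, whether or not the policy consults it.

## 5 Computing Optimal Policies

Put $H_k=\sum_{j=0}^{k-1}\gamma^j$ and $L_k=(\alpha\mathbb Z)^d\cap[0,H_k]^d$. The update (2) maps $L_{k-1}$ into $L_k$.

> **Algorithm 1: RAVI [13]**
>
> 1. Set $V(s,\mathbf x,0)=W(\mathbf x)$ for all $s\in\mathcal S$ and $\mathbf x\in L_T$.
> 2. For $t=1,\dots,T$, all $s\in\mathcal S$, and all $\mathbf x\in L_{T-t}$, set
> $$
> V(s,\mathbf x,t)=\max_a\sum_{s'}Pr(s'\mid s,a)\,V\bigl(s',f_\alpha(\mathbf x+\gamma^{T-t}\mathbf R(s,a)),t-1\bigr), \tag{3}
> $$
> and store a maximizing action.
> 3. Return the policy $\hat\pi$ that maintains the counter (2) and, at step $k$, plays the action stored for $(s_k,\mathbf x_{k-1},T-k+1)$.

The loops in [13] run over a larger cube, with side about $k$ in place of $H_k$. The additional entries affect neither the entries above nor $\hat\pi$. Step 3 makes explicit that the policy tracks reward by the same update as the recursion.

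**Theorem 1 (Optimality Guarantee of RAVI).** *Let $W$ satisfy (1), and run RAVI with $\alpha=\delta_\epsilon/(Td)$. The following hold for every start state $s$.*

*(a) If $W$ is nondecreasing, then $V^{\hat\pi}(s,\mathbf 0,T)\ge V^*(s,\mathbf 0,T)-\epsilon$.*

*(b) For arbitrary $W$, $V^{\hat\pi}(s,\mathbf 0,T)\ge V^*(s,\mathbf 0,T)-2\epsilon$. Thus $\alpha=\delta_{\epsilon/2}/(Td)$ gives error at most $\epsilon$.*

*(c) The running time is $O\bigl(|\mathcal S|^2|\mathcal A|\,T(H_T/\alpha)^d\bigr)$. For fixed $\gamma<1$, this is*

$$
O\bigl(|\mathcal S|^2|\mathcal A|\,(dT^2/\delta_\epsilon)^d\bigr).
$$

The proof is in Appendix A. Along a trajectory, the current table entry cannot increase in expectation, and under $\hat\pi$ its expectation is constant. So $\hat\pi$ maximizes the expected value of $W(\mathbf x_T)$, and one application of (1) compares this with the true welfare.

For example, the proportional fairness objective $W(\mathbf x)=\sum_i\ln(1+x_i)$ has all partial derivatives in $(0,1]$. It is nondecreasing and satisfies (1) with $\delta_\epsilon=\epsilon$. For fixed $\gamma<1$, RAVI therefore finds an $\epsilon$-optimal policy in time $O(|\mathcal S|^2|\mathcal A|(dT^2/\epsilon)^d)$.

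## 6 Removing Knowledge of the Model

Now suppose that the transitions and rewards are unknown, and the agent learns them along one run of $M$ without resets. Call a state-action pair *known* once it has been tried sufficiently often. The agent repeatedly chooses between two options.

- **Explore.** If the estimated model offers a reasonable chance of playing an unknown pair within $T$ steps, try to do so.
- **Exploit.** Otherwise, run RAVI on the estimated model and halt.

Let $G\ge1$ bound the difference between any two values of $W$ on $[0,T]^d$. One may take $G=1+dT/\delta_1$, because any segment in this cube splits into $\lfloor dT/\delta_1\rfloor+1$ pieces shorter than $\delta_1$.

**Theorem 2 (Learning Guarantee).** *Let $W$ satisfy (1), and let $\epsilon,\beta\in(0,1)$. There is an algorithm that, with probability at least $1-\beta$, halts in a state $s$ within*

$$
n=O\Bigl(|\mathcal S||\mathcal A|\,(TG/\epsilon)^3\bigl(|\mathcal S|+\log(|\mathcal A|/\beta)\bigr)\Bigr)
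$$

*actions and outputs a policy $\hat\pi$ with $V_M^{\hat\pi}(s,\mathbf 0,T)\ge V_M^*(s,\mathbf 0,T)-\epsilon$. It uses $O(n|\mathcal S|^2|\mathcal A|)$ operations and one call to RAVI with $\alpha=\delta_{\epsilon/4}/(Td)$.*

This gives [13, Theorem 2] without requiring $V^*$ as an input. The number of actions is polynomial for every fixed $W$. As in the explicit bound in the appendix of [13], the cost of RAVI is polynomial in $1/\epsilon$ when $1/\delta_\epsilon$ is. The details are in Appendix C.

## 7 Conclusion and Future Work

The guarantee for RAVI follows from exact optimality for the counter and a single use of the continuity of $W$. The argument does not reduce the exponential dependence on $d$. It would be useful to identify welfare functions for which a much smaller counter suffices, since the same proof would apply to it.

# Appendix

## A Proof of Theorem 1

*Proof.* Let $\Delta=W(\mathbf R(\tau))-W(\mathbf x_T)$. Each of the $T$ updates (2) rounds every coordinate down by less than $\alpha$. Hence, on every trajectory,

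$$
\mathbf R(\tau)-\mathbf x_T\in[0,T\alpha)^d. \tag{4}
$$

Since $dT\alpha=\delta_\epsilon$, (1) gives $|\Delta|<\epsilon$. If $W$ is nondecreasing, then also $\Delta\ge0$.

Let $Z_k=V(s_{k+1},\mathbf x_k,T-k)$, so that $Z_0=V(s,\mathbf 0,T)$ and $Z_T=W(\mathbf x_T)$. Under any policy $\pi$, (2) and (3) give

$$
\mathbb E^\pi[Z_k\mid s_1,a_1,\dots,s_k,a_k]=\sum_{s'}Pr(s'\mid s_k,a_k)\,V(s',\mathbf x_k,T-k)\le Z_{k-1}.
$$

Equality holds for $\hat\pi$, which plays a maximizing action. Taking expectations for $k=1,\dots,T$ yields

$$
\mathbb E^\pi\,W(\mathbf x_T)\le V(s,\mathbf 0,T)=\mathbb E^{\hat\pi}\,W(\mathbf x_T). \tag{5}
$$

Therefore

$$
V^\pi(s,\mathbf 0,T)-V^{\hat\pi}(s,\mathbf 0,T)\le\mathbb E^\pi\Delta-\mathbb E^{\hat\pi}\Delta. \tag{6}
$$

The right side is at most $2\epsilon$, and at most $\epsilon$ when $\Delta\ge0$. This proves (a) and (b).

For (c), the table has $T+1$ layers of at most $|\mathcal S|(H_T/\alpha+1)^d$ entries, and each entry costs $O(|\mathcal S||\mathcal A|)$. This gives the first bound. If $\gamma<1$, then $H_T\le\min\{T,1/(1-\gamma)\}$, so $TH_T^d\le T^d/(1-\gamma)$. Substituting $T/\alpha=dT^2/\delta_\epsilon$ gives the second. ∎

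The following two extensions are not needed elsewhere.

**Remark 1 (Error $\epsilon$ at the same spacing for every $W$).** Replace the terminal values $W(\mathbf x)$ in Algorithm 1 by

$$
U(\mathbf x)=\inf\{W(\mathbf y):\mathbf y\in\mathbf x+[0,T\alpha)^d\}.
$$

Then (6) holds with $\Delta=W(\mathbf R(\tau))-U(\mathbf x_T)$. Any two points of this box are less than $\delta_\epsilon$ apart, so (4) gives $0\le\Delta\le\epsilon$. The error is thus at most $\epsilon$.

In general this variant needs access to the infimum. If $W$ is nondecreasing in some coordinates and nonincreasing in the rest, the infimum is one evaluation at a corner. If $W$ is $\lambda$-Lipschitz and $\delta_\epsilon=\epsilon/\lambda$, one may instead use the value at the center of the box, which gives $|\Delta|\le\epsilon/2$.

**Remark 2 (Random rewards).** Suppose that the reward in $[0,1]^d$ and the successor are drawn jointly, given $(s,a)$. Use the observed reward in (2), average over it in (3), and include past rewards in the conditioning. Then (4)–(6), and hence (a) and (b), hold by the same proof. Only the cost of computing a table entry changes.

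## B Necessity of the Qualifications

**The factor 2 in Theorem 1(b) is sharp.** Let $T=d=1$, $0<\epsilon\le1/3$, and $0<\theta<\epsilon/4$. Take $W(x)=|x-\epsilon-\theta|$, which satisfies (1) with $\delta_\epsilon=\epsilon$. Thus $\alpha=\epsilon$.

There is one state, and there are two actions with rewards $\epsilon-\theta$ and $3\epsilon-\theta$. These round to $0$ and $2\epsilon$. RAVI chooses the first action, because

$$
W(0)=\epsilon+\theta>\epsilon-\theta=W(2\epsilon).
$$

The true welfares are $2\theta$ and $2\epsilon-2\theta$. The loss $2\epsilon-4\theta$ exceeds $\epsilon$ and tends to $2\epsilon$ as $\theta\to0$.

**The published time bound is not uniform in $\gamma$.** At $\gamma=1$, the number of table entries is at least

$$
|\mathcal S|\sum_{k=0}^T(k/\alpha)^d\ge|\mathcal S|\,\frac{T}{d+1}\,(T/\alpha)^d.
$$

For fixed $|\mathcal S|$ and $|\mathcal A|$, this exceeds $(T/\alpha)^d$ by a factor of order $T$. The same count applies for every $\gamma$ if the loops run over the larger cubes of [13].

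## C Details on the Learning Algorithm

### C.1 The Algorithm

Set

$$
\eta=\frac{\epsilon}{12G},\qquad
m=\left\lceil\frac{T^2}{\eta^2}\ln\frac{2^{|\mathcal S|+1}|\mathcal S||\mathcal A|}{\beta}\right\rceil,\qquad
K=m|\mathcal S||\mathcal A|,\qquad
N=\left\lceil\frac2\eta\Bigl(K+\ln\frac2\beta\Bigr)\right\rceil.
$$

A pair is *known* once it has been tried $m$ times. The estimated model $\hat M$ gives a known pair its observed reward and the empirical distribution of its first $m$ successors. It gives an unknown pair zero reward and a self-loop. A $T$-step trajectory *escapes* if it plays a pair that was unknown when the trajectory began.

Repeat the following from the current state $s$.

1. Form $\hat M$ and find a policy that maximizes the probability of escape from $s$ in $\hat M$.
2. If this probability exceeds $2\eta$, run that policy in $M$ for $T$ steps. Call this a *round*.
3. Otherwise, halt and output the RAVI policy for $\hat M$ with $\alpha=\delta_{\epsilon/4}/(Td)$. Its counter uses the rewards of $\hat M$.

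Step 1 is the recursion (3) with the counter replaced by a bit that records escape and serves as the terminal value. It costs $O(T|\mathcal S|^2|\mathcal A|)$, and the proof of (5) shows that it is optimal among all policies.

### C.2 Analysis

Call $\hat M$ *accurate* if the transition distribution of every known pair is within $\eta/T$ of the true one in total variation.

**Lemma 1.** *Suppose $\hat M$ is accurate. If a policy $\pi$ escapes from $s$ with probability $p$ in $M$ and $\hat p$ in $\hat M$, then*

$$
p\ge\hat p-\eta,\qquad \bigl|V_M^\pi(s,\mathbf 0,T)-V_{\hat M}^\pi(s,\mathbf 0,T)\bigr|\le(\hat p+\eta)G.
$$

*Proof.* Run $\pi$ in both models. While the histories agree, draw the same action, and at a known pair couple the successors to differ with probability at most $\eta/T$. Outside an event of probability at most $\eta$, the trajectories agree up to and including the first unknown pair, or throughout if there is none. This gives the first inequality.

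With probability at least $1-\eta-\hat p$, the trajectories agree throughout and use only known pairs, so their welfares are equal. Otherwise their welfares differ by at most $G$. ∎

*Proof of Theorem 2.*

**Accuracy.** Generate the run by drawing in advance, for each pair, an independent sequence of successors to be used on successive trials. Hoeffding's inequality [5] says that the average of $m$ independent $[0,1]$-valued variables exceeds its expectation by more than $u$ with probability at most $e^{-2mu^2}$.

Apply it with $u=\eta/T$, for each pair and each subset of $\mathcal S$, to the fraction of the first $m$ successors in that subset. A union bound shows that all estimated models are accurate, except with probability at most

$$
|\mathcal S||\mathcal A|\,2^{|\mathcal S|}e^{-2m\eta^2/T^2}\le\beta/2.
$$

**Termination.** An escaping round uses one of the first $m$ trials of some pair, so at most $K$ rounds escape. If round $j$ takes place with an accurate model, set $Y_j=1/2$ when it escapes and $Y_j=1$ when it does not. In all other cases set $Y_j=0$.

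Whether round $j$ takes place with an accurate model is determined by the preceding history. If it does, Lemma 1 shows that it escapes with conditional probability at least $\eta$. Thus the conditional expectation of $Y_j$ is always at most $1-\eta/2$, and

$$
\mathbb E[Y_1\cdots Y_N]\le e^{-\eta N/2}.
$$

If the first $N$ rounds take place with accurate models, the product is at least $2^{-K}$. By Markov's inequality, this has probability at most $2^Ke^{-\eta N/2}\le\beta/2$.

So with probability at least $1-\beta$, the algorithm halts with an accurate model after fewer than $N$ rounds. Taking $n=NT$ gives the stated bounds on actions and operations.

**Optimality.** When the algorithm halts, every policy has $\hat p\le2\eta$. By Lemma 1, the values of each policy in $M$ and in the accurate model $\hat M$ differ by at most $3\eta G=\epsilon/4$. By Theorem 1(b), the output is $\epsilon/2$-optimal in $\hat M$. Its loss in $M$ is therefore at most $\epsilon/4+\epsilon/2+\epsilon/4=\epsilon$. ∎
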